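# Undecidability of Min-Sum Density Evolution for Protograph Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes for the min-sum (MS) decoder are designed with two tools. A stability condition describes density evolution near the error-free density, and a numerical run checks that this density is approached. Bhattad, Rathi and Urbanke showed that the stability condition is essentially that of belief propagation (BP). We show that for protograph ensembles it cannot be improved to a decidable criterion for convergence.

We prove two results for the unclipped MS decoder with the flooding schedule, with or without a constant scaling at the check nodes. First, on every fixed Gaussian channel, and every fixed binary symmetric channel with crossover probability in $(0,1/2)$, it is undecidable whether density evolution of a given protograph converges to the error-free density. This holds for protographs which have minimum degree three and which BP decodes successfully. Second, for every $R<1$, the MS threshold on the Gaussian channel cannot be computed to within any fixed number of dB, even for connected protographs of design rate at least $R$.

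Our protographs have very large degrees. The question for standard irregular ensembles remains open.

## I. Introduction

The MS decoder finds the most likely codeword of a tree code [2], and it needs only additions and comparisons. Its asymptotic performance is described by density evolution [3], which was carried out for the plain decoder in [4] and for the scaled decoder in [5].

In [1], Bhattad, Rathi and Urbanke proved that the error-free density is stable under MS decoding if $B(\mathsf a_{ch})\lambda'(0)\rho'(1)<1$. They also optimized degree distributions by a procedure which accepts a candidate only if its density evolution converges. Their stability condition is local, so this test is done numerically. Density evolution also drives the design of protograph ensembles [6]; see [7] for a recent example.

Can the local condition be completed to an effective test which is both necessary and sufficient? We show that for protographs it cannot. Given a two-counter machine, we construct a protograph on which MS density evolution succeeds if and only if the machine halts. Consequently, no computable bound on the number of iterations makes the numerical test exact. The construction works uniformly over a range of channels, so it also rules out approximating the threshold.

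The halting problem for two-counter machines is undecidable [8], and piecewise linear maps can simulate universal computation [9], [10]. The closest earlier work is [11], where iterating a monotone map built from maxima and sums, for a number of steps given in binary, is shown to be EXPTIME-complete. Reachability for such maps is studied in [13]. In [14], max-plus maps are simulated by polynomial maps with errors that shrink geometrically. Our deterministic step, Lemma 3, follows [9]–[11] and uses the representation of a rectifier network as a difference of monotone maps [12]. We do not claim these ideas as new.

We know of no earlier undecidability result for density evolution, and three difficulties separate it from the deterministic results. Every node receives fresh noise, every edge carries messages in both directions, and the outcome of the computation is exponentially small relative to the messages that carry it. The first part of our construction, the *computer*, overcomes the first two difficulties. The second part, the *trap*, converts the small outcome into success or failure of decoding.

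Section II fixes notation. Section III states the main theorem and proves some properties of MS densities. The construction is analyzed in Section IV and applied to thresholds in Section V. Section VI lists open questions.

## II. Definitions and Preliminaries

A protograph is a finite bipartite multigraph of variable nodes and check nodes. Its ensemble consists of its random lifts. Its design rate is one minus the ratio of check nodes to variable nodes. No node is punctured.

We transmit the all-zero codeword over a binary-input memoryless symmetric (BMS) channel. MS decoding commutes with positive scaling, so the channel message $L$ may be any positive multiple of the log-likelihood ratio. On the Gaussian channel we take $L=1+\sigma N$ with $N$ standard normal. On the binary symmetric channel (BSC) we take $L=\pm1$.

Let $x\boxtimes y=\operatorname{sgn}(xy)\min(|x|,|y|)$. As in [1], the decoder divides each check output by a constant $\alpha\ge1$, and $\alpha=1$ is plain MS. After the messages of iteration $t$ are multiplied by $\alpha^t$, density evolution reads
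$$
X_e^0=L,\qquad M_e^t=\mathop{\boxtimes}_{f}X_f^t,\qquad X_e^{t+1}=\alpha^{t+1}L+\sum_f M_f^t. \tag{1}
$$
Here $f$ runs over the other edges at the check node and at the variable node of the edge $e$, respectively. The terms on each right side are independent, also for parallel edges. We often use that a check output is no larger in magnitude than any one of its inputs.

A message *diverges* if $\alpha^{-t}X_e^t\to+\infty$ in probability. Density evolution *succeeds* if every $X_e$ diverges, that is, if all densities of the decoder tend to $\delta_\infty$.

The *bias* of a random variable is described by
$$
\beta_X(x)=P(X>x)-P(X<-x),\qquad \theta(X)=\sup_{x\ge0}\beta_X(x).
$$
Its error probability is $(1-\beta_X(0))/2$, and $EX=\int_0^\infty\beta_X$. We call $X$ *positively biased* if $\beta_X\ge0$ on $[0,\infty)$. By channel symmetry, $L$ is positively biased.

We write $\|X\|=\inf\{s>0:Ee^{X^2/s^2}\le2\}$ for the subgaussian norm and $C$ for absolute constants. The following facts are standard [15, Ch. 2]. The norm is monotone in $|X|$, and
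$$
P(|X|\ge x)\le2e^{-x^2/\|X\|^2},\quad E|X|\le\|X\|,\quad E|X|^3\le C\|X\|^3,\quad \|X-EX\|\le C\|X\|.
$$
Moreover, $\|\max_{j\le n}|X_j|\|\le C\sqrt{\ln 2n}\,\max_j\|X_j\|$. Independent centered variables satisfy $\|\sum X_j\|^2\le C\sum\|X_j\|^2$.

For an integer $\kappa\ge2$ we consider two conditions on the channel, where $L'$ is an independent copy of $L$:

- **(C1)** $\|L\|\le\kappa$ and $\mu:=E[L\boxtimes L']\ge1/\kappa$.
- **(C2)** $\theta(L)\le1-1/\kappa$, and $P(|L|\le x)\le\kappa x$ for all $x\ge0$.

On the Gaussian channel $\beta_L(x)=P(|\sigma N-x|<1)$, and $\mu=\int_0^\infty\beta_L^2$ by Lemma 1 below. Hence, given $0<\sigma_1\le\sigma_2$, a single $\kappa$ gives (C1) for all $\sigma\le\sigma_2$ and (C2) for all $\sigma\ge\sigma_1$. Every BSC with crossover probability in $(0,1/2)$ also satisfies both conditions for some $\kappa$.

## III. Main Theorem and Some Properties of the Densities

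Machines are started with empty counters.

**Theorem 1.** There is an algorithm which, given a two-counter machine $\mathcal M$ and an integer $\kappa\ge2$, outputs a connected protograph with all degrees at least three and with a distinguished variable node $Y$. For every $\alpha\in[1,\kappa]$ and every BMS channel satisfying (C1), the following hold.

1. BP density evolution succeeds.
2. If $\mathcal M$ halts, then MS density evolution succeeds.
3. If the channel also satisfies (C2), and $\mathcal M$ has not halted after $t\ge1$ steps, then the MS messages and the bit decision of $Y$ at iteration $t$ have error probability at least $0.49$.

Thus success is undecidable for each fixed $\alpha$ and each fixed channel satisfying both conditions. Also, among successful protographs, no computable function of the number of edges bounds the first iteration $t\ge1$ at which all error probabilities are below $0.49$. Such a function would bound halting times. The protographs of Theorem 1 have negative design rate; Section V removes this restriction on good channels.

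These protographs are all stable in the sense of [1]. Take $\alpha=1$, let $b_t$ be the largest Bhattacharyya parameter of a variable-to-check message, and let $d$ be the largest check degree. The inequality $B(\mathsf a\boxtimes\mathsf b)\le B(\mathsf a)+B(\mathsf b)$ of [1] gives $b_{t+1}\le(db_t)^2$ whenever $db_t\le1$. So density evolution succeeds once $b_t<d^{-2}$.

The proof uses two lemmas. The first concerns messages that are almost pure noise.

**Lemma 1.** Let $X,X'$ be independent and positively biased.

(a) We have $\beta_{X\boxtimes X'}=\beta_X\beta_{X'}$ on $[0,\infty)$. The sum $X+X'$ is positively biased, and $\theta(X+X')\le\theta(X)+\theta(X')$. In particular, every message in (1) is positively biased. It has nonnegative mean and is nonnegative with probability at least $1/2$.

(b) Let $S$ be a sum of independent positively biased variables. Suppose at least $n$ of them, say $M_j$, satisfy $P(M_j>a)\ge1/4$ and $P(M_j<-a)\ge1/4$. If $V$ is positively biased and independent of $S$, then
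$$
P(|S+V|\le x)\le\frac{C(1+x/a)}{\sqrt n},\qquad \theta(S+V)\le\theta(S)+\frac{C(1+E|V|/a)}{\sqrt n}.
$$

*Proof.* The product rule follows from $\beta_X(x)=E[\operatorname{sgn}(X)1\{|X|>x\}]$ for $x\ge0$. For $x>0$ we have $\beta_X(-x)=\beta_X(x^-)$. Thus positive bias means that $X$ stochastically dominates $-X$, and $\theta(X)$ is the Kolmogorov distance between them. Independent sums preserve domination, and this distance is subadditive under them. This proves (a).

Under the hypothesis of (b), the Kolmogorov–Rogozin inequality [16] states that $S$ lies in any interval of length $\ell$ with probability at most $C(1+\ell/a)/\sqrt n$. Conditioning on $V$ gives the first bound. For the second, average over $v=V$ the inequality
$$
P(S>x-v)-P(-S>x+v)\le P(|S-x|\le|v|)+\theta(S).\qquad\blacksquare
$$

The second lemma concerns messages that are almost deterministic. For a *level* $m>0$, write
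$$
X\approx_\varepsilon m\ \text{ if }\ \|X/m-1\|\le\varepsilon,\qquad X\gtrsim_\varepsilon m\ \text{ if }\ \|\min\{1,(1-X/m)^+\}\|\le\varepsilon .
$$
Either relation implies $X\gtrsim_\varepsilon m'$ for all $0<m'\le m$.

**Lemma 2.**

(a) If $X_1\approx_\varepsilon m$ and $X_j\gtrsim_\varepsilon m$ for $2\le j\le n$, then $X_1\boxtimes\dots\boxtimes X_n\approx_{C\varepsilon\sqrt{\ln2n}}m$.

(b) Let $M_j\approx_\varepsilon m_j$ be independent, $S=\sum M_j$ and $m=\sum m_j$. Then $|ES-m|\le\varepsilon m$ and $\|S-ES\|\le C\varepsilon\sqrt{m\max_jm_j}$.

(c) If $S\approx_\varepsilon m$, $|V|\le|X|$, and $\|X-m'\|\le\varepsilon m$ for some $0\le m'\le m/2$, then $S+V\gtrsim_{4\varepsilon}m/2$.

*Proof.* For (a), let $\Delta$ be the maximum of $|X_1/m-1|$ and the variables $\min\{1,(1-X_j/m)^+\}$. If $\Delta<1$, all inputs are positive and their minimum is within $\Delta m$ of $m$. If $\Delta\ge1$, the output differs from $m$ by at most $|X_1|+m\le3\Delta m$. Now apply the bound for maxima.

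Part (b) follows from the bound for independent sums. Part (c) follows from $S+V\ge m/2-|S-m|-|X-m'|$. ∎

## IV. Construction

### A. The Computer

We first express the machine by minima and sums. Consider a map
$$
F_i(x)=\sum_{1\le j\le l\le n}\nu_{i,jl}\min(x_j,x_l),\qquad 1\le i\le n,
$$
with positive integer coefficients satisfying $\sum_{j\le l}\nu_{i,jl}=\Lambda$ for every $i$. Given a vector $\xi$ and $\eta>0$, an *orbit* is a sequence with $x(0)=\xi$ and $|x(s+1)-F(x(s))|_\infty\le\eta2^{-s}$.

**Lemma 3.** From $\mathcal M$ one can compute such a map $F$, an integer vector $\xi$, an integer $\xi_0\ge5$ and a rational $\eta\in(0,1/20]$ with the following properties. Every finite or infinite orbit satisfies
$$
\xi_0\Lambda^s\le x_i(s)\le2\xi_0\Lambda^s. \tag{2}
$$
In every infinite orbit, $x_1(s)-x_2(s)\ge1/2$ if $\mathcal M$ has halted after $s$ steps, and $x_1(s)-x_2(s)\le-1/2$ otherwise.

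The proof is in the Appendix.

From now on $k$ is a large integer, $\alpha\in[1,\kappa]$, and (C1) holds. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are computable from $\mathcal M$ and $\kappa$. They do not depend on $k$, $t$, $\alpha$ or the channel. Put
$$
\zeta=\eta/\Lambda,\qquad c_0=\lceil216\,\xi_0/\zeta\rceil,\qquad J=k^5,\qquad K=c_0J^2 .
$$

The computer has one *broadcast check* $\Gamma_{jl}$ for each pair $j\le l$, and three kinds of variable nodes.

- An *adder of type $i$* has one *output edge* and $K\nu_{i,jl}$ *reading edges* to each $\Gamma_{jl}$. It also owns $k^7\xi_i$ starters.
- A *starter* is joined to its adder by $J$ checks. Each of these has two edges to the starter and one to the adder. Thus the adder has $k^{12}\xi_i$ starter edges.
- Each $\Gamma_{jl}$ owns two *relays* of degree three. A relay has one edge to $\Gamma_{jl}$ and one edge to each of two private *min checks*. The other two edges of a min check are the output edges of a private adder of type $j$ and a private adder of type $l$.

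The rest of the protograph is attached only through the output edges of additional adders, called *ports*. We allow at most $k^{40}$ ports, and require that every check which meets one port meets two. So every output edge shares its check with another output edge.

The single output edge makes the computation directed. The message sent on it does not depend on the message returning on it, and the other messages of the adder will be too large to affect any minimum.

One machine step takes two iterations, so put $s(t)=\lfloor(t-1)/2\rfloor$. Define
$$
p=\alpha EL+(2J-1)\mu,\quad h_1=k^{12}\mu,\quad h_2=k^{12}p,\quad h_{t+2}=2Kh_t,\quad w_t=\Lambda^{s(t)}h_t .
$$
Adder outputs will have size of order $w_t$, and their differences will carry the computation in units of $h_t$. Since $J\mu\le p\le3J\mu$ for large $k$,
$$
h_1=w_1=\Theta(k^{12}),\qquad k^5\le\frac{h_{t+1}}{h_t}\le\frac{w_{t+1}}{w_t}=O(k^5), \tag{3}
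$$
$$
k^{12}\mu(3J)^{t-1}\le3\left(\frac9{2c_0}\right)^{s(t)}h_t. \tag{4}
$$

**Lemma 4.** For large $k$ there are vectors $x^t$ such that $(x^1,x^3,\dots)$ and $(x^2,x^4,\dots)$ are orbits, and the output $A^t$ of every adder of type $i$ satisfies, for $t\ge1$,
$$
A^t\approx_{k^{-t}}EA^t,\qquad |EA^t-h_tx_i^t|\le\zeta2^{-s(t)}h_t. \tag{5}
$$
All messages leaving starters, adders and relays diverge.

*Proof.* Let $\varepsilon_t=k^{-t}$ and $x^1=x^2=\xi$. We construct $x^t$ and prove (5) by induction, together with the following two statements.

(i) Every starter message satisfies $P^t\approx_{\varepsilon_t}EP^t$ and $\mu J^t\le EP^t\le\mu(3J)^t$.

(ii) Every adder message other than the output is $\gtrsim_{4\varepsilon_t}w_t$.

The channel term at time $t$ has norm at most $\kappa^{t+1}\le k^t$, while every level to which it is added below is at least $k^{4t}$. We absorb it into the error terms.

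*First iteration.* Every check message at time 0 has norm at most $\kappa$, and those from degree-three checks have mean $\mu$. Hence $EP^1=p$ and $\|P^1-p\|=O(\sqrt J)$. Likewise $EA^1=h_1\xi_i+O(k^{10})$ and $\|A^1-EA^1\|=O(k^6)$. This gives (i) and (5) at time 1.

*Starters.* Assume all claims up to time $t\ge1$. By (i) and (4), $EP^t\le w_t$. So by (ii) and Lemma 2(a), every output of a starter check is $\approx_{O(\varepsilon_t)}EP^t$. A starter adds $2J-1$ of these. Lemma 2(b) gives (i) at time $t+1$, since $O(\varepsilon_t/\sqrt J)\le\varepsilon_{t+1}$. By the same lemma and (4), the starter edges contribute a centered part of norm $O(k^{-6}\varepsilon_th_{t+1})$ to $A^{t+1}$.

*Adders at time 2.* The starter edges contribute the mean $h_2\xi_i(1+O(1/k))$. Each reading message is bounded by a relay message of time 1, which has norm $O(1)$. Their total has norm $O(k^{10})=O(k^{-7}h_2)$. Thus (5) holds at time 2.

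*Adders at time $t+1\ge3$.* Apply Lemma 2(a) to the min checks at time $t-1$. The message from a relay to $\Gamma_{jl}$ at time $t$ is then $\approx_{O(\varepsilon_{t-1})}$ a level that lies within $2\zeta2^{-s(t-1)}h_{t-1}$ of
$$
2h_{t-1}\min(x_j^{t-1},x_l^{t-1}).
$$
Let $m_{jl}$ be the smaller of the two relay levels. By (2) and (3), $m_{jl}=\Theta(w_{t-1})$ and $m_{jl}\le w_t$. Hence (ii) and Lemma 2(a) show that every reading message from $\Gamma_{jl}$ is $\approx_{O(\varepsilon_{t-1}\sqrt{\ln k})}m_{jl}$. Define
$$
x_i^{t+1}=\frac K{h_{t+1}}\sum_{j\le l}\nu_{i,jl}m_{jl}.
$$
This is within $\Lambda\zeta2^{-s(t-1)}=\eta2^{-s(t-1)}$ of $F_i(x^{t-1})$, so it continues the orbit.

Write $s=s(t+1)$, so that $1\le s\le t-1$. By Lemma 2(b), the total mean of the reading messages differs from $h_{t+1}x_i^{t+1}$ by
$$
O\big(\sqrt{\ln k}\,(\Lambda/k)^s\big)h_{t+1}\le\tfrac14\zeta2^{-s}h_{t+1}.
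$$
By (4), the starter edges contribute a mean of at most $12\xi_0(9/(2c_0))^sh_{t+1}\le\frac12\zeta2^{-s}h_{t+1}$. This proves the second part of (5).

There are $\Theta(k^{10})$ reading messages, all of comparable level. Their centered sum therefore has norm $O(\varepsilon_{t-1}k^{-5}\sqrt{\ln k})w_{t+1}$. Together with the bound for the starter edges, this proves the first part of (5).

*Statement (ii).* We derive it at each time $t$ from the estimates just made. The message is $S+V$, where $S$ is the output sum with one term deleted and $V$ returns along the output edge. The deleted term carries a fraction $O(k^{-10})$ of the mean. The estimates above therefore also give $S\approx_{\varepsilon_t}ES$ and $ES\ge2w_t$.

Next, $|V|\le|A^{t-1}|$, where $A^{t-1}$ is the output of another adder at the same check. For $t=1$ this is a channel message. For $t\ge2$ its mean is $O(k^{-5}w_t)$ and its centered norm is $O(k^{-4}\varepsilon_tw_t)$. Lemma 2(c) gives (ii), and the induction is complete.

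These bounds show that all messages of starters and adders diverge, as do those from relays to broadcast checks. Hence so does every message entering a relay, and with it every message leaving a relay. ∎

Call a port of type $i$ *typical* at time $t$ if its output is within $h_t/10$ of $h_tx_i^t$. By (5), $\|A^t-EA^t\|=O(h_t/k)$. So a port is typical with probability at least $1-k^{-3}$. Likewise $|\alpha^{t+1}L|\le h_t/10$ with probability at least $1-k^{-3}$.

### B. The Trap

Let $r=\lceil40\kappa\log_2k\rceil+1$, so that $(1-1/\kappa)^{r-1}\le k^{-40}$. The trap has one variable node $Y$ and $k^{20}$ variable nodes $Z$. Each $Z$ owns $k^6$ variable nodes $W$. The checks are as follows, and each port listed is a new adder.

| Check | Number | Edges |
|---|---|---|
| noise | $k^{30}$ | $r$ to $Y$, two ports of type 2 |
| sign | one per $W$ | $r$ to $Y$, two ports of type 2, one to $W$ |
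| supply | one per $W$ | two ports of type 1, one to $W$ |
| gate | one per $W$ | one to $W$, two to its $Z$ |
| loop | $k^4$ per $Z$ | three to $Z$ |
| release | one per $Z$ | $r$ to $Z$, one to $Y$ |

By symmetry, messages of the same kind in the trap have the same law.

The idea is the following. The noise checks give $Y$ a large magnitude and an almost uniform sign, so $W$ sends approximately $h(x_1\pm x_2)$ to its gate. While $x_1<x_2$, this message has an almost uniform sign and $Z$ grows slowly. Once $x_1>x_2$, it is positive. Then $Z$ grows quickly, and the release checks eventually overcome the noise at $Y$.

Let $Z^t$ be any message leaving $Z$, and let $z_t$ be the mean of the full sum at $Z$ at time $t$. Let $W^t$ be the message from $W$ to its gate. The mean of a message from a gate to $Z$ is
$$
g_t=\int_0^\infty\beta_{Z^t}(x)\,\beta_{W^t}(x)\,dx, \tag{6}
$$
where $Z^t$ is the message from $Z$ to the gate.

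**Lemma 5.** For large $k$ we have $z_1=\Theta(k^6)$ and, for all $t\ge1$, $Z^t\approx_{k^{-1/2}}z_t$ and
$$
\max(k^4z_t,\,2k^6g_t)\le z_{t+1}\le O(k^4)z_t+2k^6g_t .
$$

*Proof.* At time 1, $z_1=(2k^6+3k^4)\mu+O(r)$ and $\|Z^1-z_1\|=O(k^3)$.

Assume the claims up to time $t$, so that $z_t\ge k^{4t}$. Every check at $Z$ has at least two edges to $Z$. Thus each incoming message has norm $O(z_t)$, as does the channel term. All means are nonnegative, and by Lemma 2(a) each of the $3k^4$ loop messages has mean at least $z_t/2$. This gives the bounds on $z_{t+1}$. There are $O(k^6)$ terms, so $\|Z^{t+1}-z_{t+1}\|=O(k^3z_t)=O(z_{t+1}/k)$. ∎

Let $Y^t$ denote any message leaving $Y$, or the full sum at $Y$.

**Lemma 6.** Let $k$ be large and assume (C2). If $\mathcal M$ has not halted after $t_0$ steps, then for $1\le t\le t_0$,
$$
\theta(Y^t)\le k^{-1/2},\qquad P(|Y^t|\le3\xi_0w_t)\le k^{-5/2},\qquad \frac{z_t}{h_t}\le\frac{z_1}{h_1}=O(k^{-6}). \tag{7}
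$$

*Proof.* We derive (7) at time $t+1$ from the earlier times, starting with $t=0$.

*The node $Y$.* Put $a_0=1/(4\kappa(r+1))$ and $a_t=w_t$ for $t\ge1$. A message from a noise check to $Y$ has $r+1$ inputs. With probability at least $3/4$ they all exceed $a_t$ in magnitude. This follows from (C2) for $t=0$, and from (7) and typicality for $t\ge1$.

By Lemma 1(a), every output of a noise or sign check has $\theta\le k^{-40}$. So does every release message at time 0. In particular, a noise message exceeds $a_t$, and falls below $-a_t$, each with probability at least $1/4$.

Write $Y^{t+1}=S+V$. Here $S$ collects the noise and sign messages and, if $t=0$, also the release messages. Then $\theta(S)=O(rk^{-10})$. For $t=0$ we have $E|V|/a_0=O(r)$. For $t\ge1$ we have $E|V|/a_t=O(k^{20}z_t/w_t)=O(k^{14})$. In both cases $w_{t+1}/a_t=O(rk^{12})$. Lemma 1(b) with $n=k^{30}$ gives
$$
\theta(Y^{t+1})=O(1/k),\qquad P(|Y^{t+1}|\le3\xi_0w_{t+1})=O(rk^{-3}).
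$$
These imply the first two bounds in (7).

*The nodes $Z$.* The third bound is trivial at time 1. By Lemma 5 and (3), it persists if $g_t=O(k^{-2}z_t)$. For $t=1$ this holds because $\|W^1\|=O(1)$.

Let $t\ge2$ and $h=h_{t-1}$. Outside an event of probability $O(rk^{-5/2})$, the following all hold:

- the four ports feeding $W^t$ are typical;
- the channel term is at most $h/10$ in magnitude;
- all $r$ inputs from $Y$ to the sign check exceed $3\xi_0w_{t-1}$ in magnitude.

If in addition the sign message is negative, then
$$
W^t\le h\,(x_1^{t-1}-x_2^{t-1}+0.3)\le-h/5 .
$$
The sign message is nonzero when the three conditions hold, and it has $\theta\le k^{-40}$. Hence $P(W^t\le-h/5)\ge1/2-O(rk^{-5/2})$. It follows that $\beta_{W^t}\le k^{-2}$ on $[0,h/5)$. By (6),
$$
g_t\le k^{-2}EZ^t+E(Z^t-h/5)^+\le k^{-2}EZ^t+\frac{25\,E|Z^t|^3}{h^2}.
$$
Finally $z_t=O(k^{-6}h_t)=O(h/k)$, so both terms are $O(k^{-2}z_t)$. ∎

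The next lemma does not use (C2).

**Lemma 7.** For large $k$, if $\mathcal M$ halts, then all messages leaving $Y$, $Z$ and $W$ diverge.

*Proof.* Throughout, $t$ is large enough that $x_1^{t-1}-x_2^{t-1}\ge1/2$.

*Growth of $Z$.* Let $h=h_{t-1}$. With probability at least $1-5k^{-3}$, the four ports feeding $W^t$ are typical and the channel term is at most $h/10$ in magnitude. Then $W^t\ge h/5$, whatever $Y$ sends. If also the sign message is nonnegative, which has probability at least $1/2$, then $W^t>w_{t-1}$. Thus $\beta_{W^t}\ge1/3$ on $[0,w_{t-1}]$.

By Lemma 5, $\beta_{Z^t}\ge3/4$ on $[0,z_t/2]$. So (6) and Lemma 5 give
$$
z_{t+1}\ge\tfrac14k^6\min(z_t,w_{t-1}).
$$
By (3), the ratio $q_t=z_t/w_{t-1}>0$ satisfies $q_{t+1}\ge\Omega(k)\min(q_t,1)$. Hence $q_t=\Omega(k)$ for all large $t$, that is, $w_t=O(k^4z_t)$.

*Release of $Y$.* By Lemma 2(a), each release message entering $Y$ has mean at least $z_t/2$ and norm $O(z_t)$. The other $O(rk^{30})$ terms have nonnegative means and norms $O(w_t)$, since each of their checks contains a port. Therefore, for all large $t$,
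$$
EY^{t+1}\ge\tfrac13k^{20}z_t,\qquad \|Y^{t+1}-EY^{t+1}\|=O(k^{10}z_t+\sqrt r\,k^{15}w_t)=O(\sqrt r\,k^{19}z_t).
$$

*Convergence.* Let $\delta_t$ be the maximum of $k^{-t}$ and of $\|X/EX-1\|$ over the messages $X$ leaving $Y$ or $Z$ at time $t$. For all large $t$ we now have $\delta_t=O(k^{-1/2})$, and these messages have means at least $k^{4t}/2$. The channel terms are again absorbed into the errors below.

Put $\delta=\max(\delta_t,\delta_{t+1})$. The messages entering $W$ depend only on ports, $Y$ and $Z$. By Lemma 2(a), each message leaving $W$ at time $t+1$ is $\approx_{O(\delta\sqrt{\ln k})}$ some level. By a second application, each message entering $Y$ or $Z$ at time $t+1$ is $\approx_{O(\delta\ln k)}$ some level.

In each outgoing sum at $Y$ or $Z$, every level is a fraction $O(k^{-4})$ of the total. Indeed, a release message entering $Z$ has level $O(z_{t+1})=O(k^{-4}z_{t+2})$, and every other incoming message is one of at least $k^4$ with the same law. Lemma 2(b) gives
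$$
\delta_{t+2}=O(\delta k^{-2}\ln k)\le\delta/2 .
$$
Hence $\delta_t\to0$. The messages of $Y$ and $Z$ diverge, and then so do those of $W$. ∎

### C. Proof of Theorem 1

The protograph consists of the computer and the trap. It is connected, all its degrees are at least three, and it has $O(k^{30})$ ports. The proofs above impose finitely many computable lower bounds on $k$, none of which involves the halting time. So $k$ can be computed from $\mathcal M$ and $\kappa$. Part 2 follows from Lemmas 4 and 7. Part 3 follows from Lemma 6 once $k\ge2500$.

For part 1 we use standard facts about the Bhattacharyya parameter $B$ under BP [3]. It is at most one, it is multiplicative at variable nodes, and a check output satisfies $1-B\ge\prod_j(1-B_j)$. Also $B\le\sqrt{1-\Delta^2}$ for a channel whose two output laws have total variation distance $\Delta$.

Since $1/\kappa\le\int_0^\infty\beta_L^2\le\theta(L)EL\le\kappa\theta(L)$, we have $\Delta\ge\theta(L)\ge\kappa^{-2}$. Let $\mathcal S$ be the set of starters, adders and nodes $Z$. Each of them has more than $k^4$ edges to degree-three checks whose neighbors all lie in $\mathcal S$. So the largest parameter $b_t$ of their outgoing messages satisfies
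$$
b_0\le\sqrt{1-\kappa^{-4}},\qquad b_{t+1}\le\big(1-(1-b_t)^2\big)^{k^4}.
$$
For large $k$ this gives $b_1\le1/8$, and then $b_t\to0$. Every remaining variable node has at least two edges to checks whose other inputs all come from $\mathcal S$. Its messages therefore tend to $\delta_\infty$ as well. ∎

## V. Consequences for Code Optimization

A design procedure compares ensembles of a prescribed rate by their thresholds. On the Gaussian channel, let $\sigma^*(G)$ be the supremum of those $\sigma\ge0$ for which MS density evolution of $G$ succeeds at every noise level in $(0,\sigma]$.

**Theorem 2.** For every $\alpha\ge1$ and $R\in(0,1)$ there is $\sigma_2>0$ such that the following holds for every $\sigma_1\in(0,\sigma_2)$. No algorithm, given a connected protograph with all degrees at least three and design rate at least $R$, distinguishes between these two cases:

- MS density evolution succeeds for all $\sigma\le\sigma_2$;
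- it fails for all $\sigma\in[\sigma_1,\sigma_2]$.

In particular, $\sigma^*$ cannot be computed on this class to within any fixed number of dB.

*Proof.* Put $d_v=\lceil\alpha\rceil+2$ and choose $d_c$ with $1-d_v/d_c>R$. Let $B=1/(2d_c+2)$. Define $\sigma_2$ by $e^{-1/(2\sigma_2^2)}=B$, and put $\gamma=\sigma_2^{-2}$. Then $Ee^{-\gamma L}\le B$ for all $\sigma\le\sigma_2$. Choose $\kappa\ge\alpha$ for $\sigma_1,\sigma_2$ as in Section II. In this proof $k$ may also depend on $R$.

To the protograph of Theorem 1 add a connected $(d_v,d_c)$-regular graph $G_0$ with at least $k^{50}$ variable nodes. Attach two new ports to one check of $G_0$. The computer and the trap have $O(k^{42})$ checks, so the design rate exceeds $R$ for large $k$. Lemmas 4–7 still apply. It remains to show that the messages of $G_0$ diverge for all $\sigma\le\sigma_2$.

We return to the decoder's own units by dividing (1) by $\alpha^t$. By the triangle inequality, the variable messages $X$ of $G_0$ at time $t$ have norm at most $\kappa d_v^t$. Let $b_t$ be the maximum of $Ee^{-\gamma X}$ over these messages. Since $x\boxtimes y\ge\min(x,y)$, this functional is subadditive at checks; this is the inequality of [1]. We claim that every check output $M$ sent to a variable node of $G_0$ satisfies, before division by $\alpha$,
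$$
Ee^{-\gamma M}\le(d_c+1)b_t+e_t,\qquad e_t\le1/4,\quad e_t\to0 .
$$

This holds with $e_t=0$ at checks without ports, and at all checks at time 0. In the remaining case, let $M'$ be the output computed without the two ports. Then $|M|\le|M'|$. Moreover, $M=M'$ unless a port is below $\alpha^{-t}w_t$ or $|M'|$ is above that value. By (5) and the norm bound, this exception has probability at most $6e^{-k^{2t}/2}$. Since $Ee^{2\gamma|M'|}\le2e^{\gamma^2\|M'\|^2}$, the Cauchy–Schwarz inequality proves the claim for large $k$, with
$$
e_t^2=12\exp\big(\gamma^2\kappa^2d_v^{2t}-k^{2t}/2\big).
$$

Jensen's inequality now gives
$$
b_{t+1}\le B\big((d_c+1)b_t+e_t\big)^{(d_v-1)/\alpha}.
$$
The exponent is at least one. By induction $b_t\le B$ and $b_{t+1}\le b_t/2+e_t$. Hence $b_t\to0$, and the messages of $G_0$ diverge.

The first case of the theorem thus occurs if $\mathcal M$ halts, and the second if it does not. They imply $\sigma^*\ge\sigma_2$ and $\sigma^*\le\sigma_1$, respectively, and the ratio $\sigma_2/\sigma_1$ is arbitrary. ∎

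If connectivity is not required, $G_0$ can be replaced by many disjoint copies of any protograph. So on each channel satisfying (C1) and (C2), success is undecidable already among protographs of design rate at least $R$, whenever MS decodes some protograph of design rate above $R$ on that channel.

## VI. Conclusion

For protograph ensembles, the stability condition of [1] has no decidable completion. On the Gaussian channel, any algorithm which always returns a threshold estimate is wrong by an arbitrarily large number of dB on some protographs. This does not affect the numerical designs of [1], and it does not determine the gap to capacity observed there.

Our construction uses several edge types and large degrees, and the decoding failure it exhibits is at a small fraction of the nodes. It remains open whether success is decidable for standard ensembles $(\lambda,\rho)$, or for protographs with small degrees. We also use the unbounded growth of the messages. It would be interesting to know whether clipping makes the problem decidable.

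## Appendix

*Proof of Lemma 3.* In each state the machine either increments a counter, or tests a counter and decrements it if it is nonzero. The next state may depend on the test. The halting state moves to itself.

*A piecewise linear map.* Encode a configuration by $z=(\omega,(q_a)_a,c_1,c_2)$. Here $\omega=1$, $q$ is the indicator vector of the state, and $c_1,c_2$ are the counters. Let $z^*(s)$ encode the configuration after $s$ steps. Put
$$
\phi(y)=(3y-\omega)^+-(3y-2\omega)^+ .
$$
For a transition $\tau$ from state $a$, define $\chi_\tau$ as follows:

- $\chi_\tau=\phi(q_a)$ if there is no test;
- $\chi_\tau=\phi(q_a-c_j)$ for the zero branch of a test of counter $j$;
- $\chi_\tau=\phi(q_a)-\phi(q_a-c_j)$ for the nonzero branch.

Let $d_{\tau j}\in\{-1,0,1\}$ be the change that $\tau$ makes to counter $j$. Define $\Phi$ by
$$
\omega'=\omega^+,\qquad q_a'=\sum_{\tau\text{ into }a}\chi_\tau,\qquad c_j'=c_j^++\sum_\tau d_{\tau j}\chi_\tau .
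$$
If $|z-z^*(s)|_\infty\le1/30$, then $\chi_\tau=\omega$ for the transition the machine takes, and $\chi_\tau=0$ for all others. By homogeneity the same holds for positive multiples of such $z$.

We can write $\Phi(z)=D(Hz)^+$ with integer matrices $D$ and $H$. Add the form $2q_{\rm halt}-\omega$ as the first row of $H$, with a zero column in $D$.

*Summable errors.* Suppose $z(0)=z^*(0)$ and $|z(s+1)-\Phi(z(s))|_\infty\le\eta'2^{-s}$, where $\eta'\le10^{-3}$. Then $\omega(s)$ stays positive and has a limit $\bar\omega$, with $|\omega(s)-\bar\omega|\le2\eta'2^{-s}$. We claim that
$$
|z(s)-\bar\omega z^*(s)|_\infty\le6\eta'. \tag{8}
$$
This is true at $s=0$, where the counters have no error. If it is true at $s$, then $\Phi$ selects the correct transition. The new state coordinates have error at most $3\eta'2^{-s}$, and the error of each counter grows by at most $3\eta'2^{-s}$. Summing over $s$ proves (8).

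*Removing subtraction.* Write $HD=T^+-T^-$ with nonnegative integer matrices. For $x=(u_1,v_1,u_2,v_2,\dots)$ set
$$
u'=T^+u+T^-\min(u,v),\qquad v'=T^-u+T^+\min(u,v),
$$
with minima taken componentwise. Then
$$
u'-v'=HD\,(u-v)^+. \tag{9}
$$
Regard $u_j$ as $\min(u_j,u_j)$. The coefficients of $u_i'$ and of $v_i'$ have the same sum. Add the same multiple of $u_1$ to both, so that this sum no longer depends on $i$. Then add one to every coefficient $\nu_{i,jl}$. Neither change affects (9), and the result is $F$.

Choose an integer vector $\xi$ with $u-v=Hz^*(0)$. By adding a large constant to all entries, we can arrange $\xi_0+1\le\xi_i\le2\xi_0-1$ with $\xi_0\ge5$. Since $\Lambda\min_jx_j\le F_i(x)\le\Lambda\max_jx_j$ and $\sum_s\eta2^{-s}<1$, every orbit satisfies (2).

Given an infinite orbit, put $y(s)=u(s)-v(s)$, $z(0)=z^*(0)$ and $z(s+1)=Dy(s)^+$. By (9), $|y(s)-Hz(s)|_\infty\le4\eta2^{-s}$. Thus $z$ has summable errors with $\eta'=4\eta d_D$, where $d_D\ge1$ is the largest absolute row sum of $D$. Take $\eta=1/(4000d_D)$. By (8), $x_1(s)-x_2(s)=y_1(s)$ is within $21\eta'<1/2$ of $+1$ if the machine has halted after $s$ steps, and of $-1$ otherwise. ∎
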